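\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Fin}{F_{\rm in}}
\newcommand{\Fout}{F_{\rm out}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\aeff}{\alpha_{\rm eff}}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Var}{Var}

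\title{Optimal Clustering of Sparse Geometric Graphs\\ with Hidden Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study community recovery in the Soft Geometric Block Model when the average degree is bounded and the positions of the nodes are hidden. The dimension $d\ge2$, the number of communities and the finite-range connectivity functions are arbitrary. We prove that clustering a large ball of this graph has no statistical--computational gap. Below a critical intensity no estimator achieves weak recovery, and above it an algorithm with almost linear running time does. Outside a countable set of intensities, the algorithm also comes arbitrarily close to the best accuracy of any estimator. It clusters the whole graph on the torus with the same performance. The critical intensity is finite as soon as the intra- and inter-community connectivity functions differ.
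\end{abstract}

\section{Introduction}

Two questions organize the theory of graph clustering: when does a graph carry enough information to reveal its communities, and when can this information be extracted efficiently? In the Stochastic Block Model (SBM) with bounded average degree, the two answers coincide for two symmetric communities \cite{abbe}. With many communities they are believed to differ. Recovery is then possible below the Kesten--Stigum threshold, where efficient algorithms are conjectured to fail \cite{banks,decelle}.

The SBM has few short cycles, and geometric models were introduced to correct this. In the Soft Geometric Block Model (SGBM) of Avrachenkov, Bobu and Dreveton \cite{abd}, the probability of an edge depends on the labels and on the positions of its endpoints, and neither is observed. That paper recovers two communities from a higher-order eigenvector when the degrees are linear in the number of nodes. It asks what happens in sparser graphs and with more communities. The dense case with several communities is treated in \cite{allem}. For logarithmic degrees, exact recovery is studied in \cite{galhotra,repair} for the Geometric Block Model, and sharp thresholds with observed positions are given in \cite{akl,gj,gnw}.

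Much less is known for bounded degrees. Abbe, Baccelli and Sankararaman \cite{abs} show that, with two communities and observed positions, weak recovery has a nontrivial critical intensity. Their efficient algorithm is proved to work for large intensities, and they leave the case of missing positions open. For the related synchronization problem on $\Z^d$, a multiscale algorithm works at low noise \cite{ammss}. El Alaoui and Montanari \cite{em} show that local algorithms are optimal on amenable graphs if a small fraction of the labels is revealed. El Alaoui \cite{ea} obtains an efficient algorithm on $\Z^d$ from long-range side information, under an unproved assumption on a free energy. In all these works the geometry is given to the estimator. We know of no earlier recovery guarantee for the finite-range SGBM with bounded degrees and hidden positions.

This paper treats that regime. Without coordinates one cannot cut a cube out of a large network, but one can explore it by breadth-first search. Our basic observation is therefore a large ball for the graph distance around a typical node.

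We prove the following, for every dimension $d\ge2$ and every number of communities.
\begin{itemize}
\item If any estimator achieves weak recovery at some intensity, even along a subsequence of sizes, then an algorithm running in time $n^{1+o(1)}$ on $n$ nodes achieves it at every larger intensity (Theorem~\ref{thm:main}).
\item For all but countably many intensities, such algorithms come arbitrarily close to the optimal accuracy. They perform equally well on the whole graph on the torus, the setting of \cite{abd} (Theorem~\ref{thm:main}).
\item The critical intensity is finite whenever the two connectivity functions differ (Theorem~\ref{thm:finite}).
\end{itemize}
For two communities we use the usual notion of weak recovery with high probability. For three or more we require that the best matching between estimated and true communities be unambiguous. Remark~\ref{rem:scope} states the limits of these results.

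There is no formula for the threshold, so the proof has to start from an unknown estimator. One would like to run it on overlapping balls of constant radius and align the answers. However, two labellings that are both correlated with the truth can be orthogonal to each other. We show that the reliable labellings of nearly minimal norm form a bounded list in the least informative realizations of the graph. A reverse hypercontractive inequality \cite{borell,mos} then shows that almost every realization can be thinned to one of these. The algorithm thus discards data on purpose, and this makes the lists of nearby balls match. We align the lists by a multiscale procedure that uses no coordinates. Multiscale error correction of this kind goes back to \cite{gacs} and is used for synchronization in \cite{ammss}. Paying a small increase of the parameter for a finite-size criterion is the strategy of Grimmett and Marstrand \cite{gm}.

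Section~\ref{sec:model} defines the model. Section~\ref{sec:local} builds the matching lists and Section~\ref{sec:glue} aligns them. The main theorems are in Section~\ref{sec:main} and open problems in Section~\ref{sec:concl}. Auxiliary results are collected in the Appendix.

\section{Model definition and notations}\label{sec:model}

\subsection{Notations}

We fix integers $d\ge2$ and $k\ge2$, and write $\cS_k$ for the set of permutations of $[k]$. For $x\in\R^d$, $\|x\|$ is the sup norm. When space is divided into equal cubic cells, two cells are \emph{neighbours} if they share a face, and the distance between cells is the sup distance between their indices. An event holds with high probability (w.h.p.) if its probability tends to one. The positive constants $c,C$ may change from line to line.

\subsection{Sparse Soft Geometric Block Model}

Let $\Fin,\Fout:\R^d\to[0,1]$ be even measurable functions that vanish outside $[-1,1]^d$, with $\int\Fout>0$. The positions $X_v$ of the nodes of the graph $G_\lambda$ form a Poisson process of intensity $\lambda$ in $\R^d$. The labels $\sigma_v$ are independent and uniform in $[k]$. Given these, the pairs $u,v$ are joined independently, with probability $\Fin(X_u-X_v)$ if $\sigma_u=\sigma_v$ and $\Fout(X_u-X_v)$ otherwise.

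The same definition applies on the torus $(\R/L\Z)^d$. After rescaling, this is the SGBM of \cite{abd} with a Poisson number of nodes of mean $n=\lambda L^d$ and range of order $n^{-1/d}$.

\begin{example}
The choice $\Fin(x)=1(\|x\|\le r_{\rm in})$ and $\Fout(x)=1(\|x\|\le r_{\rm out})$ gives the Geometric Block Model \cite{galhotra} with bounded average degree.
\end{example}

Keeping each node of $G_\lambda$ independently with probability $\mu/\lambda$ gives $G_\mu$. We call this \emph{thinning}, and we always couple different intensities in this way.

The graph is a stationary marked random connection model. It is irreducible, since $\Fout*\Fout$ is positive near the origin. Hence it has at most one infinite component \cite[Theorem~12.1]{cl}. The nodes of this component are called \emph{active}, and $\vartheta(\lambda)$ is their mean number per unit volume.

Let $\rho$ be the graph distance, so that $\|X_u-X_v\|\le\rho(u,v)$. The \emph{view} $W(v,R)$ is the subgraph induced by $\{u:\rho(u,v)\le R\}$, rooted at $v$. It contains no positions and no labels. Ties in all constructions are broken by independent random names of the nodes. Under the Palm law $\pr^o$, a node $o$ is added at the origin.

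\subsection{The recovery problem}

A \emph{soft labelling} $a$ assigns to each node $v$ a vector $a(v,\cdot)\in\R^k$ such that $a(v,\cdot)+1/k$ is a probability vector. It is zero outside a finite set. An ordinary labelling $\widehat\sigma$ of a set $U$ is identified with $a(v,i)=1(\widehat\sigma_v=i)-1/k$ for $v\in U$. The \emph{scores} of $a$ are
\[
S_\pi(a)=\sum_v a(v,\pi(\sigma_v)),\qquad \pi\in\cS_k .
\]
The largest score is the \emph{excess} of $a$. The gap between the two largest scores is its \emph{margin}. If the margin is positive, the maximizing permutation is the \emph{type} of $a$. The scores sum to zero, so the excess is at least half the margin. The \emph{accuracy} of $\widehat\sigma$ is the fraction of $U$ labelled correctly up to a permutation. It equals $1/k+\text{excess}/|U|$.

\begin{definition}\label{def:rec}
An accuracy $\alpha>1/k$ is \emph{achievable} at $\lambda$ if $\vartheta(\lambda)>0$ and there are $\gamma>0$ and estimators that label $W(o,R)$ from this view, such that
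\[
\pr^o\big(\text{accuracy}\ge\alpha,\ \text{margin}\ge\gamma R^d \,\big|\, o\text{ is active}\big)\to1
\]
along some sequence $R\to\infty$. It is \emph{efficiently achievable} if this holds along all $R\to\infty$ for a randomized algorithm that runs in time $R^{d+o(1)}$ w.h.p. We write $\alpha_*(\lambda)$ and $\aeff(\lambda)$ for the two suprema, with the value $1/k$ when no $\alpha$ qualifies. \emph{Weak recovery} is possible at $\lambda$ if $\alpha_*(\lambda)>1/k$.
\end{definition}

For $k=2$ and labels $\pm1$, the margin is the usual overlap $|\sum_v\widehat\sigma_v\sigma_v|$, as in \cite{abs}.

\section{The analysis of local estimators}\label{sec:local}

This section turns an arbitrary estimator into the following local object.

\begin{definition}\label{def:scheme}
Let $N\ge1$ and $\kappa\ge8$ be integers, $c_0\in(0,1/9]$ and $\beta\ge1$. A \emph{$\beta$-scheme} for $G_\mu$ with constants $(N,\kappa,c_0)$ consists of a length $\ell$, a radius $R_0\le\kappa\ell/8$ and the following rules.

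Nodes are declared \emph{centres} independently, so that centres have intensity $\beta\ell^{-d}$. Each centre computes a list of at most $N$ \emph{items} from its view of radius $R_0$ and private randomness. A centre with a nonempty list is a \emph{site}. There is a symmetric relation of being \emph{linked}, which depends only on the two items. Two sites are \emph{adjacent} if their $\rho$-distance is at most $R_0$ and every item of each is linked to some item of the other.

Depending on the labels in the view, some items are \emph{good} and have a \emph{type} in $\cS_k$. A cell is \emph{clean} if it contains a site, all items of its sites are good, and each of its sites is adjacent to all other sites in the same or a neighbouring cell. Otherwise it is \emph{dirty}. We require that:
\begin{itemize}
\item[(S1)] linked good items have the same type;
\item[(S2)] for every cell side in $[\ell/2,\ell]$, a cell is dirty with probability at most $e^{-c_0\beta}$.
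\end{itemize}
\end{definition}

\subsection{Stabilization by thinning}

Fix $\lambda<\lambda'$ with $\vartheta(\lambda)>0$, fix $\eta\in(0,1/2]$, and let $R\to\infty$ along a given sequence. For $t\in[0,1]$ put $\lambda_t=\lambda+t(\lambda'-\lambda)$ and $G^t=G_{\lambda_t}$. Let $\rho^t$ be the distance in $G^t$, and let $W^t(v)$ be the view of radius $(1+\eta t)R$ in $G^t$. Put $K=5^d\lambda'$. For a vector indexed by nodes, let $\|a\|_R^2=R^{-d}\sum_v|a(v)|^2$, where $|\cdot|$ is the Euclidean norm.

A property holds for \emph{almost all} nodes if the expected number of exceptions in $[0,R]^d$ is $o(R^d)$. For pairs at distance $O(R)$ we ask for $o(R^{2d})$. We use three simple facts without comment.
\begin{itemize}
\item A cube of side $O(R)$ contains $O(R^d)$ nodes, and a view at most $KR^d$, except with probability $e^{-cR^d}$.
\item Exceptions remain negligible if a node is replaced by one drawn uniformly from at least $cR^d$ nodes within distance $O(R)$.
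\item Almost all nodes whose component has at least $cR^d$ nodes are active.
\end{itemize}

We need the following property of $G^t$, which is proved in Section~\ref{sec:dist}.
\begin{itemize}
\item[(D)] There is $C_t$ such that, for each $\delta>0$, almost all active pairs with $\|X_u-X_v\|\le\delta R$ satisfy $\rho^t(u,v)\le C_t\delta R$.
\end{itemize}
Together with the ergodic theorem, (D) gives the following for $s\le t$ and $\delta>0$.
\begin{itemize}
\item[(D$'$)] Almost all active nodes of $G^t$ have at least $cR^d$ active nodes of $G^s$ within $\rho^t$-distance $\delta R$.
\end{itemize}
This subsection also applies in an \emph{auxiliary setting}, used only to prove (D). There $\rho(u,v)$ is replaced by $\|X_u-X_v\|$, views include relative positions, and all nodes count as active. Property (D) is then trivial.

Let $I\subset(0,1)$ be an open interval. A \emph{monotone family} assigns to each $t\in I$ and each node $v$ of $G^t$ a set $\cE^t(v)$ of rational vectors with entries in $[-1,1]$, supported in $W^t(v)$. The set is determined by this view, and it is empty unless the view has between $cR^d$ and $KR^d$ nodes. Moreover:
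\begin{itemize}
\item[(M1)] $\cE^t(v)\ne\emptyset$ for almost all active $v$.
\item[(M2)] If $s<t$ and $a(u)\in\cE^s(u)$ is selected from $W^s(u)$, then $a(u)\in\cE^t(v)$ for almost all pairs with $\cE^s(u)\neq\emptyset$ and $\rho^t(u,v)\le(t-s)\eta R$.
\end{itemize}
Given $\zeta>0$, a \emph{packing} is a set of vectors at mutual $\|\cdot\|_R$-distances greater than $\zeta$. Let $P^t(v)$ be the size of a largest packing in $\cE^t(v)$. The family is \emph{wide} if, for every $t\in I$ and every integer $Q$, almost all active nodes have $P^t(v)\ge Q$.

\begin{proposition}\label{prop:stab}
Assume (D) for all $t\in I$, and consider a monotone family that is not wide. Then there are $t\in I$, $N\ge1$, $\delta>0$ and a subsequence of radii along which each node $v$ can compute, from $W^t(v)$ and private randomness, a list $\cA(v)$ of at most $N$ vectors such that:
\begin{itemize}
\item[(a)] $\cA(v)\ne\emptyset$ for almost all active $v$;
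\item[(b)] $\cA(v)\subset\cE^t(v)$ for almost all $v$;
\item[(c)] for almost all pairs with nonempty lists and $\rho^t(v,v')\le\delta R$, the Hausdorff distance between $\cA(v)$ and $\cA(v')$ is at most $2\zeta$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $N(t)$ be the supremum of the integers $Q$ such that $P^t\ge Q$ for almost all active nodes. By (M1), (M2) and (D$'$), $N(t)$ is at least one and nondecreasing. It is finite somewhere, so it has a constant value $N$ on some interval $[t_0,t]\subset I$ with $t_0<t$. We pass to a subsequence along which $\pr^o(P^t(o)=N)\ge c$.

Choose $s\in(t_0,t)$ with $\lambda_s^2/\lambda_t\ge\lambda_{t_0}$. Then choose $\delta$ with $\delta\le(t-s)\eta$ and $3C_s\delta\le(s-t_0)\eta$.

The node $v$ makes $T$ independent \emph{trials}. A trial thins $G^t$ to intensity $\lambda_s$ and draws a uniform node $u$ of $G^t$ with $\rho^t(u,v)\le\delta R$. It succeeds if $u$ is kept and $P^s(u)=N$ in the thinned graph. The list $\cA(v)$ is a largest packing of $\cE^s(u)$ in the first successful trial, and is empty if all trials fail. This uses only $W^t(v)$. We first keep $T$ fixed. Then (b) follows from (M2) and (D$'$).

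\smallskip
(i) We prove (c). Consider one trial of $v$ and one of $v'$, with thinned graphs $G'$, $G''$ and nodes $u,u'$. The graph $G'\cap G''$ has intensity $\lambda_s^2/\lambda_t$. Thin it further to a graph $G^*$ of intensity $\lambda_{t_0}$. Both $(G^*,G')$ and $(G^*,G'')$ have the law of $(G^{t_0},G^s)$.

Draw a uniform active node $w$ of $G^*$ with $\|X_w-X_v\|\le\delta R$. Up to negligible exceptions, $\cE^{t_0}(w)$ contains a packing $\mathcal B$ of size $N$. Suppose both trials succeed. By (D), the node $w$ is within distance $3C_s\delta R$ of $u$ in $G'$ and of $u'$ in $G''$. By (M2), $\mathcal B$ lies in both $\cE^s(u)$ and $\cE^s(u')$. It is a largest packing in both, because $P^s(u)=P^s(u')=N$. Two largest packings of the same set are within Hausdorff distance $\zeta$. A union bound over the $T^2$ pairs of trials gives (c).

\smallskip
(ii) We prove (a). Let $\Lambda$ be a cube of side $\delta R/C_t$. Write $\omega=G^t$, let $\omega'$ be its thinning to $\lambda_s$, and obtain $\omega''$ by adding fresh nodes to $\omega'$ up to intensity $\lambda_t$. Let $B$ be the event that at least $cR^d$ nodes of $\Lambda$ have $P^t=N$. By the choice of the subsequence, $\pr(B)$ is bounded below if $c$ is small.

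Let $B'$ be the event that at least $\frac12\vartheta(\lambda_s)\Leb(\Lambda)$ nodes of $\Lambda$ have $P^s=N$. By (D) and (M2), almost all pairs in $\Lambda$ with $u$ active in $\omega'$ and $v$ active in $\omega''$ satisfy
\[
N\le P^s(u;\omega')\quad\text{and}\quad \min\{P^s(u;\omega'),N+1\}\le P^t(v;\omega'').
\]
Hence $\pr(\omega''\in B,\ \omega'\notin B')\to0$.

The event $B$ depends on a bounded region. So Lemma~\ref{lem:rev} in the Appendix gives, for every $\eps>0$, a constant $c(\eps)>0$ independent of $R$ such that
\[
\pr\big(\pr(\omega'\in B'\mid\omega)\ge c(\eps)\big)\ge1-\eps-o(1).
\]
For almost all active $v\in\Lambda$, the ball of radius $\delta R$ around $v$ has $O(R^d)$ nodes and contains all but $o(R^d)$ active nodes of $\Lambda$. Given $\omega$, a trial of $v$ therefore succeeds with probability at least $c\,\pr(\omega'\in B'\mid\omega)-o(1)$. Thus the fraction of active nodes with an empty list tends to zero when $R\to\infty$ and then $T\to\infty$. Letting $T$ grow slowly enough with $R$ gives (a), (b) and (c) together.
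\end{proof}

\begin{remark}\label{rem:scheme}
Proposition~\ref{prop:stab} gives (S2), provided the listed vectors are good for almost all nodes. Take these vectors as items, and link two of them if their distance is at most $2\zeta$. Put $\mu=\lambda_t$, $R_0=(1+\eta t)R$, $\ell=\delta R/(2C_t)$ and $\kappa=\lceil16R/\ell\rceil$.

For fixed $\beta$, a node is a centre with probability $O(R^{-d})$. So the expected number of exceptional centres and exceptional pairs of centres near a given cell is $o(1)$. By (a), the cell contains no site with probability at most $\exp(-2^{-d}\beta\vartheta(\mu)/\mu)+o(1)$. By (D) and (c), the other conditions for cleanliness fail with probability $o(1)$. Thus (S2) holds for every $\beta$ once $R$ is large, with constants $(N,\kappa,c_0)$ that depend on neither $\beta$ nor $R$.
\end{remark}

\subsection{Graph distances}\label{sec:dist}

We say that $G_\mu$ \emph{has a limit shape} if there is a norm $|\cdot|_\mu$ such that, for each $\eps>0$, almost all active pairs satisfy
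\[
\big|\rho(u,v)-|X_u-X_v|_\mu\big|\le\eps R
\]
as $R\to\infty$ through all values. This implies (D). By the ergodic theorem it also implies that, given that $o$ is active,
\begin{equation}\label{eq:vol}
R^{-d}|W(o,R)|\to V(\mu):=\vartheta(\mu)\Leb\{x:|x|_\mu\le1\}\quad\text{in probability.}
\end{equation}

\begin{proposition}\label{prop:shape}
If weak recovery is possible at $\lambda$, then $G_{\lambda'}$ has a limit shape for every $\lambda'>\lambda$.
\end{proposition}

\begin{proof}
A margin of $\gamma R^d$ requires at least $\gamma R^d$ nodes. So, along the given radii, almost all active nodes of $G_\lambda$ have a graph ball of radius $R$ with at least that many nodes.

Work in the auxiliary setting with $\eta=1/2$, $I=(0,1)$ and $\zeta^2=\gamma/4$. Let $\cE^t_j(v)$ consist of the indicators of the subsets of $W^t(v)$ that have at least $(\gamma+j\zeta^2/2)R^d$ nodes and induce a connected graph of diameter at most $2^{j+1}R$. We set it to be empty if the view has more than $KR^d$ nodes. Property (M2) is clear, and (M1) holds for $j=0$.

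Suppose that family $j$ satisfies (M1) and is wide. In a packing of more than $K/\gamma$ sets, two sets intersect. Their symmetric difference has more than $\zeta^2R^d$ nodes, so their union belongs to family $j+1$. That family therefore satisfies (M1). Sizes cannot exceed $KR^d$, so some family $j$ is monotone and not wide.

Apply Remark~\ref{rem:scheme} to this family with a large $\beta$, calling all items good. Linked sets intersect, since $4\zeta^2<2\gamma$. For a clean cell $z$, let $B_z$ be the union of the sets listed by its sites. Every node of $B_z$ is within graph distance $2^{j+1}R$ of $B_{z'}$, for each clean neighbour $z'$. Lemma~\ref{lem:shape} in the Appendix now applies to $G_{\lambda'}$.
\end{proof}

\subsection{Certified labellings of small norm}

We return to hidden positions.

\begin{proposition}\label{prop:scheme}
Let $\xi,\gamma>0$ and $\vartheta(\lambda)>0$. Suppose that, given that $o$ is active, some estimators at intensity $\lambda$ have excess at least $\xi R^d$ and margin at least $\gamma R^d$ w.h.p.\ along a sequence of radii. Let $\lambda'>\lambda$ and $0<\eta\le\min(\gamma/8,1/2)$.

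Then there are $\mu\in(\lambda,\lambda')$ and constants $(N,\kappa,c_0)$ such that, for every $\beta$ and all large $R$ in a subsequence, $G_\mu$ has a $\beta$-scheme with $R_0\le(1+\eta)R$ and $R/\ell$ constant. Its items are soft labellings on at most $KR^d$ nodes. Good items have excess at least $(\xi-\eta)R^d$ and margin at least $\gamma R^d/2$. Almost all active nodes would be sites if chosen as centres.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:shape}, (D) holds for all $t>0$. Call a soft labelling $a$ \emph{$t$-good} if the vector $(R^{-d}S_\pi(a))_\pi$ is within sup distance $t\eta$ of the set
\[
\{y:\ \text{for some }\pi,\ y_\pi\ge\xi\text{ and }y_\pi-y_{\pi'}\ge\gamma\text{ for all }\pi'\ne\pi\}.
\]
Such a labelling has margin at least $\frac34\gamma R^d$. If $a$ and $b$ are each supported on at most $KR^d$ nodes, then $R^{-d}|S_\pi(a)-S_\pi(b)|\le\sqrt{2K}\,\|a-b\|_R$. Choose $\zeta$ with $2\zeta\sqrt{2K}=\gamma/4$. Two $t$-good labellings within distance $2\zeta$ then have the same type, which will be (S1).

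Choose $\eps_R\to0$ with $\eps_R\ge1/R$ such that, at intensity $\lambda$,
\begin{equation}\label{eq:eps}
\pr^o\big(|W(o,R)|\ge\gamma R^d\text{ and the estimator is not $0$-good}\big)\le\eps_R^2 .
\end{equation}
Let $\cC^t(v)$ be the set of rational soft labellings of $W^t(v)$ whose posterior probability of not being $t$-good is at most $\eps_R^{1-t}$. The posterior is taken given the view, under the Palm law at intensity $\lambda_t$. We set $\cC^t(v)=\emptyset$ if the view has more than $KR^d$ nodes.

\smallskip
(i) \emph{Certificates pass to larger views.} Let $s<t$. Suppose that, for some nodes $u$, a labelling $a(u)$ is selected from $W^s(u)$ and has posterior probability $O(\eps_R^{1-s})$ of not being $t$-good. We claim that $a(u)\in\cC^t(v)$ for almost all such pairs with $\rho^t(u,v)\le(t-s)\eta R$.

By the Mecke formula at $u$, the expected number of these pairs for which $a(u)$ is not $t$-good is $O(R^{2d}\eps_R^{1-s})$. The view $W^t(v)$ and the thinning marks determine the pairs at $v$ and their labellings $a(u)$. Given that view, the marks are independent of the labels. By the Mecke formula at $v$, the same expectation therefore equals the expected sum of the posterior failure probabilities given $W^t(v)$. By Markov's inequality, the expected number of pairs for which this posterior probability exceeds $\eps_R^{1-t}$ is $O(R^{2d}\eps_R^{t-s})$. This proves the claim.

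The claim gives (M2) for $\cC$. By \eqref{eq:eps}, the given estimator has posterior failure probability at most $\eps_R$ at almost all active nodes of $G^0$. So the claim with $s=0$ and (D$'$) give (M1).

\smallskip
(ii) \emph{A wide family contains a shorter vector.} Put
\[
\cE^t_j(v)=\{a\in\cC^t(v):\|a\|_R^2\le K-j\zeta^2/4\},\qquad t\in I_j=(1-2^{-j},1).
\]
All these families satisfy (M2), and $\cE_0=\cC$. Suppose that family $j$ satisfies (M1) and is wide. Fix $s\in I_j$ with $s<\inf I_{j+1}$, and a large integer $Q$.

Squared distances between labellings of a view lie in $[0,4K]$. By Ramsey's theorem, for almost all active $u$ the set $\cE_j^s(u)$ contains a packing $a_1,\dots,a_Q$ whose squared mutual distances are all within $1/Q$ of one number. Its average $\bar a$ satisfies
\[
\|\bar a\|_R^2=\frac1Q\sum_i\|a_i\|_R^2-\frac1{2Q^2}\sum_{i,i'}\|a_i-a_{i'}\|_R^2\le K-(j+1)\zeta^2/4 .
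\]
The Gram matrix of the vectors $a_i-\bar a$ is $-\frac12\Pi\Delta\Pi$, where $\Delta$ is the matrix of squared distances and $\Pi$ is the projection orthogonal to constants. Its operator norm is thus at most $2K+1$. Each $R^{-d}S_\pi$ is the inner product with a vector of squared norm at most $K$. Hence, \emph{for every value of the labels},
\[
\frac1Q\sum_i\sum_\pi\big(R^{-d}S_\pi(a_i-\bar a)\big)^2\le\frac{k!\,K(2K+1)}{Q}.
\]
So the normalized scores of $\bar a$ are always within $O(Q^{-1/2})$ of those of some $a_i$. For large $Q$, it follows that $\bar a$ is $t$-good for every $t\in I_{j+1}$ whenever all the $a_i$ are $s$-good. The latter fails with posterior probability at most $Q\eps_R^{1-s}$. By (i) and (D$'$), family $j+1$ satisfies (M1).

\smallskip
The families are empty for large $j$, so one of them is monotone and not wide. Apply Proposition~\ref{prop:stab} to it, and call an item good if it is $t$-good. The list $\cA(v)$ is computed from $W^t(v)$ and independent randomness. By (b) and the definition of $\cC^t$, its items are good for almost all $v$. Remark~\ref{rem:scheme} completes the proof.
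\end{proof}

\section{Alignment without coordinates}\label{sec:glue}

We now choose one item per site so that nearly all chosen items have the same type. Following links is not enough, because a single dirty cell can change the type without being noticed. The algorithm also cannot see the cells, which appear only in the analysis. In this section, ``polylog'' means bounded by a power of $\log L$.

\begin{proposition}\label{prop:glue}
For all constants $(N,\kappa,c_0)$ there is $\beta_0$ with the following property. Suppose that $G_\mu$ has a $\beta$-scheme with $\beta\ge\beta_0$, whose lists are empty on views of more than some fixed size. Let $\lambda'\ge\mu$. Then $G_{\lambda'}$ has a limit shape.

Run Algorithm~\ref{alg:main} below on $G_{\lambda'}$, either on the torus of side $L$ or on $W(o,L)$ with $o$ active. Some clean cells are called \emph{safe}. Safety is determined within polylog distance and fails with probability at most $e^{-c_0\beta/2}$. W.h.p.:
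\begin{itemize}
\item[(a)] the running time is $L^{d+o(1)}$;
\item[(b)] all items given to sites in safe cells have the same type;
\item[(c)] on the torus, every site in a safe cell is given an item. On the view, for each fixed $\eps>0$, this holds for those sites $x$ with $|X_x|_{\lambda'}\le(1-\eps)L$.
\end{itemize}
\end{proposition}

\subsection{The algorithm}

We build graphs $H_0,H_1,\dots$ whose vertices, the \emph{$j$-sites}, are centres. Each $j$-site has between $1$ and $N$ \emph{$j$-items}. For every edge, each item at one end is linked to some item at the other. The graph $H_0$ is the adjacency graph of the scheme.

Let $\Gamma$ be a nonempty connected set of $j$-sites. Consider the graph of their items, with the links along edges of $H_j$, and let $\comp(\Gamma)$ be its number of components. Each component meets the list of every site of $\Gamma$. Therefore $\comp(\Gamma)\le N$, and $\comp(\Gamma')\ge\comp(\Gamma)$ for every connected $\Gamma'\subset\Gamma$. In case of equality, each component over $\Gamma$ restricts to a single component over $\Gamma'$.

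The parameters of level $j$ are
\begin{gather*}
\kappa_j=(16d)^j\kappa,\qquad w_j=32d\kappa_j(10d\kappa_j)^N,\qquad h_0=\kappa,\quad h_{j+1}=w_j+1,\\
g_j=2^{j^2+2},\qquad D_j=g_j(4h_j+1)^d,\qquad b_j=2\cdot3^d\lceil\beta\rceil\prod_{i<j}2(24d\kappa_i)^d .
\end{gather*}
Within a level we drop the index $j$ and put
\begin{gather*}
s_0=0,\quad s_{i+1}=b(D+s_i)^d,\qquad y=2^{(j+1)^2}(D+2s_N),\\
m=24d\kappa y,\qquad r_i=16dm(10d\kappa)^{N-i}\quad(0\le i\le N).
\end{gather*}
Note that $wm=2\kappa r_0$. The logarithms of all nonzero parameters are $O(1+\log\beta+j^2)$. Let $E_j=2^{\sum_{i<j}i^2}$, and let $J$ be the first index with $E_J\ge\log^2L$. Then $J=O((\log\log L)^{1/3})$.

\begin{algo}[Multiscale alignment]\label{alg:main}
Thin the graph to intensity $\mu$ and compute $H_0$.

\emph{Upward step.} For $j=0,\dots,J-1$ do the following, with distances taken in $H_j$. Write $B_i(x)$ for the ball of radius $r_i$ around $x$.
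\begin{enumerate}
\item Call a site \emph{large} if its ball of radius $3dy$ has at least $y^d/2$ sites. Greedily choose a maximal set of large sites at mutual distances greater than $6dy$. The chosen sites with $|B_0(x)|\le b(2\kappa r_0+1)^d$ are the $(j+1)$-sites.
\item For each of them, start from $\Gamma_0=B_0(x)$. As long as there is a connected $\Gamma_{i+1}\subset\Gamma_i$ with
\[
|B_{i+1}(x)\setminus\Gamma_{i+1}|\le s_{i+1}\quad\text{and}\quad\comp(\Gamma_{i+1})>\comp(\Gamma_i),
\]
move to it. This stops at some $i\le N-1$, with a set $\Gamma(x)$. The $(j+1)$-items of $x$ are the components over $\Gamma(x)$.
\item Link an item of $x$ to an item of $x'$ if they share a $j$-item at more than $2s_N$ sites of $B_N(x)\cap B_N(x')$. Join $x$ and $x'$ in $H_{j+1}$ if their distance is at most $16dm$ and every item of each is linked to an item of the other.
\end{enumerate}

\emph{Global step.} Take a connected set $\Sigma$ of $J$-sites, specified in the proof, and a component over $\Sigma$. Give each site of $\Sigma$ an item from this component.

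\emph{Downward step.} For $j=J-1,\dots,0$, each $j$-site $u$ looks for a $(j+1)$-site within $H_j$-distance $dm_j$ that has been given an item. It takes any $j$-item belonging to that item and follows links along a shortest path to $u$. The item it reaches is given to $u$.
\end{algo}

\subsection{Analysis of one level}

On the torus, we take $0$-cells of a side $\ell_0\in[\ell/2,\ell]$ such that $L/\ell_0$ is a multiple of $m_0\cdots m_{J-1}$. This is possible because the product is polylog. A $(j+1)$-cell is a cube of $m_j^d$ $j$-cells, and has side $\ell_{j+1}=m_j\ell_j$.

A $j$-cell is \emph{crowded} if it contains more than $2\beta\prod_{i<j}m_i^d$ centres. The \emph{zone} of a $(j+1)$-cell is the union of the $(j+1)$-cells within distance $w_j$ of it. A $(j+1)$-cell is \emph{clean} if its zone contains no crowded $j$-cell and at most $D_j$ dirty $j$-cells. Otherwise it is dirty.

\begin{lemma}\label{lem:level}
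For every $j\le J$, whatever choices the algorithm makes:
\begin{itemize}
\item[(I1)] adjacent $j$-sites lie in $j$-cells at distance at most $\kappa_j$;
\item[(I2)] every clean $j$-cell contains a $j$-site, and distinct $j$-sites in equal or neighbouring clean cells are adjacent;
\item[(I3)] the items of $j$-sites in clean cells have types, and linked ones have the same type.
\end{itemize}
\end{lemma}

\begin{proof}
For $j=0$ this is Definition~\ref{def:scheme}. Assume the claims up to level $j$. Then (I1) for $j+1$ follows from step~3.

The balls of radius $3dy$ around chosen sites are disjoint and extend at most $m/8$ cells. By induction, each $j$-site owns at least $\prod_{i<j}(y_i^d/2)$ centres in the $3^d$ $j$-cells around it, and no centre has two owners. So a $j$-cell contains at most $b$ $j$-sites if none of these $3^d$ cells is crowded.

Fix a clean $(j+1)$-cell, and let $\Delta$ be the set of dirty $j$-cells in its zone. All cubes of $j$-cells below lie well inside the zone, so their cells have at most $b$ sites. For such a cube $Y$, let $Y_\Delta$ be the union of its coordinate hyperplanes that avoid $\Delta$, as in Lemma~\ref{lem:planes} of the Appendix.

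\smallskip
\emph{Existence of a site.} Let $Y$ be a central cube of side $y$. By Lemma~\ref{lem:planes} and (I2), $Y_\Delta$ contains at least $y^d-D^d\ge y^d/2$ sites, at mutual distances at most $3dy$. These sites are large. So some chosen site is within $6dy\kappa=m/4$ cells of $Y$, and it lies in our $(j+1)$-cell. It passes the size test of step~1.

Now let $x$ be any $(j+1)$-site of the cell. Its ball of radius $3dy$ has more than $bD^d$ sites, so it meets $Y_\Delta$ for every cube $Y$ containing this ball. If $Y$ has side $r>D$, it follows that
\begin{equation}\label{eq:reach}
\text{all sites in }Y_\Delta\text{ are within distance }3dy+3dr\text{ of }x .
\end{equation}

\emph{Types.} Let $\Gamma(x)=\Gamma_i$, and let $Y$ be the cube of side $2\kappa r_{i+1}+1$ centred at the $j$-cell of $x$. It contains $B_{i+1}(x)$. By \eqref{eq:reach}, all sites in $Y_\Delta$ lie in $B_i(x)$.

Enlarge $\Delta$ to $\Delta'$ by adding the cells of the at most $s_i$ sites in $B_i(x)\setminus\Gamma_i$. The set $\Gamma'(x)$ of sites in $Y_{\Delta'}$ is connected and contained in $\Gamma_i$. It misses at most $b(D+s_i)^d=s_{i+1}$ sites of $B_{i+1}(x)$. Since step~2 stopped at $i$, we have $\comp(\Gamma'(x))=\comp(\Gamma(x))$.

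So each item of $x$ restricts to a single component over $\Gamma'(x)$. All sites of $\Gamma'(x)$ are in clean cells, so by (I3) this component has one type. We define it to be the type of the item. The set $\Gamma'(x)$ misses at most $s_N$ sites of $B_N(x)$. Hence two linked items of sites $x,x'$ in clean cells share a $j$-item over $\Gamma'(x)\cap\Gamma'(x')$. This proves (I3).

\smallskip
\emph{Adjacency.} Let $x'$ be another $(j+1)$-site in the same or a neighbouring clean cell. Let $Y$ be the cube of side $5m$ centred at our $(j+1)$-cell. By \eqref{eq:reach} for $x$ and $x'$, all sites in $Y_\Delta$ lie in $B_N(x)\cap B_N(x')$. Also, the distance from $x$ to $x'$ is at most $15dm+6dy\le16dm$.

Add to $\Delta$ the cells of the sites in $B_N(x)\setminus\Gamma(x)$ and in $B_N(x')\setminus\Gamma(x')$, and call the result $\Delta''$. The sites in $Y_{\Delta''}$ form a connected subset of $\Gamma(x)\cap\Gamma(x')$. There are at least $(5m)^d-(D+2s_N)^d>2s_N$ of them. Each item of $x$ contains a component over this subset, and this component is contained in an item of $x'$. The same holds with $x$ and $x'$ exchanged. So $x$ and $x'$ are adjacent, which proves (I2).
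\end{proof}

\subsection{Proof of Proposition~\ref{prop:glue}}

The limit shape follows from Lemma~\ref{lem:shape}, with $B_z$ the set of sites in the clean cell $z$.

\smallskip
\emph{Probabilities.} Let $p_j$ and $q_j$ be the probabilities that a $j$-cell is dirty and crowded, respectively. Let $U_j=((2w_j+1)m_j)^d$ be the number of $j$-cells in a zone. By induction, the status of a $j$-cell depends only on the $j$-cells within distance $h_j$. Among more than $D_j$ cells there are $g_j$ at mutual distances greater than $2h_j$. Hence
\[
p_{j+1}\le U_jq_j+(U_jp_j)^{g_j}.
\]
Since $\prod_{i<j}m_i\ge E_{j+1}$, the Chernoff bound gives $q_j\le e^{-3c_0\beta E_{j+1}}$. If $\beta_0$ is large, then $U_j\le e^{c_0\beta E_j/4}$ for all $j$. As $g_jE_j=4E_{j+1}$, induction gives
\begin{equation}\label{eq:pj}
p_j\le e^{-c_0\beta E_j}.
\end{equation}
In particular, w.h.p.\ all $J$-cells are clean. Then $H_J$ is connected, and the items of the global step have a common type $\pi$. On the torus we let $\Sigma$ be the set of all $J$-sites.

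\smallskip
\emph{The downward step.} Put $\Lambda_i=w_i\ell_{i+1}$. Call a point \emph{$j$-safe} if, for each $j\le i<J$, no dirty or crowded $i$-cell lies within distance $2(\Lambda_j+\dots+\Lambda_i)$ of it. A $0$-cell is safe if all its points are $0$-safe. The distance above is at most $4\Lambda_i$. So a cell is unsafe with probability at most $\sum_i5^dU_i(p_i+q_i)\le e^{-c_0\beta/2}$.

Let $u$ be a $j$-safe $j$-site. Its $(j+1)$-cell is clean and consists of clean $j$-cells, so it contains a $(j+1)$-site within $H_j$-distance $dm_j$ of $u$. Every $(j+1)$-site $x$ within this distance is $(j+1)$-safe and lies in a clean cell. The set $\Gamma(x)$ and the path followed to $u$ meet only clean $j$-cells. So an item passed from $x$ to $u$ keeps its type.

By downward induction, a site in a safe cell can only be given an item of type $\pi$. It is given one if all $J$-sites within polylog distance belong to $\Sigma$. This proves (b) and (c) on the torus.

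\smallskip
\emph{Running time.} The lists of $H_0$ are read from a finite table. W.h.p.\ every unit cube has $O(\log L)$ nodes, so every ball explored by the algorithm has polylog size. The exhaustive search of step~2 runs over the subsets of a set of size $e^{O(J^2)}=(\log L)^{o(1)}$. It costs $L^{o(1)}$ per site. This proves (a).

\smallskip
\emph{Views.} We use the root only to measure distances, and couple the rest of the graph on $[-3L,3L]^d$ with the torus of side $8L$. In step~1 we examine sites in order of their graph distance from the root. Each decision depends only on earlier decisions and on data within polylog graph distance. So the construction within distance $L-\sqrt L/2$ of the root can be computed from the view. Restrict $H_J$ to the sites within distance $L-\sqrt L$ of the root, and let $\Sigma$ be the component of the nearest one.

We claim that w.h.p.\ every $J$-site $x$ in $[-L,L]^d$ satisfies
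\begin{equation}\label{eq:top}
\rho(o,x)\le|X_x|_{\lambda'}+o(L).
\end{equation}
Let $\cK$ be the infinite cluster of clean $0$-cells from Fact~\ref{fact:perc}, and fix $\eps'>0$. By the limit shape, w.h.p.\ each cube of side $\eps'L$ in $[-2L,2L]^d$ contains a site $u$ in $\cK$ with $\rho(o,u)\le|X_u|_{\lambda'}+\eps'L$. Fact~\ref{fact:perc} extends this to all sites of $\cK$ in that region, with error $C\eps'L$.

W.h.p.\ safe cells fill more than half of every cube of side $\sqrt L$ in the region. This follows from Hoeffding's inequality, applied to polylog many classes of independent cells. So each such cube contains a safe cell of $\cK$. By the argument for the downward step, a site in that cell is within polylog graph distance of a $J$-site. By (I2), all $J$-sites of the cube are within graph distance $o(L)$ of that one. This proves \eqref{eq:top}.

The $J$-cells that meet an open convex set are connected through neighbours. So \eqref{eq:top} and (I2) show that $\Sigma$ contains all $J$-sites with $|X_x|_{\lambda'}\le(1-\eps/2)L$. This gives (c) on the view. \qed

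\section{Optimality of almost linear time clustering}\label{sec:main}

\subsection{No statistical--computational gap}

Let $\lambda_c=\inf\{\lambda:\alpha_*(\lambda)>1/k\}$. Below $\lambda_c$, no estimator achieves weak recovery along any sequence of radii.

\begin{theorem}\label{thm:main}
Consider the sparse SGBM with hidden positions, with $d\ge2$ and $k\ge2$.
\begin{itemize}
\item[(i)] For every $\lambda>\lambda_c$ we have $\aeff(\lambda)>1/k$.
\item[(ii)] For all but countably many $\lambda$ we have $\aeff(\lambda)=\alpha_*(\lambda)$.
\item[(iii)] For every $\lambda>\lambda_c$ there are $\alpha>1/k$, $\gamma>0$ and an algorithm that, w.h.p., labels the graph on the torus of side $L$ in time $L^{d+o(1)}$, with margin at least $\gamma L^d$ and excess at least $(\alpha-1/k)\vartheta(\lambda)L^d$. For all but countably many such $\lambda$, any $\alpha<\alpha_*(\lambda)$ is allowed.
\end{itemize}
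\end{theorem}

The excess in (iii) is that of accuracy $\alpha$ on the density $\vartheta(\lambda)$ of active nodes, with random guesses elsewhere.

\begin{remark}\label{rem:scope}
Optimality is proved among all estimators that see a ball of the graph. This includes balls of any radius up to $L/3$ in the torus. We do not prove that an estimator on the whole torus gains nothing from the cycles that wind around it. Also, the algorithm depends on the model parameters and on the target accuracy through a finite table, and the proof gives no bound on the size of this table.
\end{remark}

\begin{proof}
Suppose that estimators at $\lambda$ satisfy the hypothesis of Proposition~\ref{prop:scheme} with constants $\xi,\gamma$, and let $\lambda'>\lambda$. Fix a small $\eta<\xi$, take the scheme of that proposition, and run Algorithm~\ref{alg:main}. Let $a_x$ be the item given to the site $x$. Let $\nu=\beta/(\mu\ell^d)$ be the probability that a node of $G_\mu$ is a centre, and put
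\[
V'=(1+2\eta)^dV(\lambda'),\qquad Z=\nu V'R^d,\qquad a=\frac1Z\sum_xa_x .
\]
Let $M_v$ be the number of centres within distance $R_0$ of $v$ in $G_\mu$. Reset $a(v,\cdot)$ to zero wherever $M_v>Z$. Then $a$ is a soft labelling, by convexity. We output independent labels with laws $a(v,\cdot)+1/k$. W.h.p.\ this changes the scores by $o(L^d)$.

We now count the contributions to the scores. Here $o_*(1)$ denotes a quantity that vanishes when $R\to\infty$ and then $\beta\to\infty$. Both $R$ and $\beta$ are fixed before $L\to\infty$.
\begin{itemize}
\item The mean number of sites per unit volume is at least $\nu(\vartheta(\lambda)-o_*(1))$.
\item By the Cauchy--Schwarz inequality, the mean number of centres per unit volume that lie in unsafe cells is $\nu\,o_*(1)$. Each changes a score of $a$ by at most $KR^d/Z$.
\item Given the graph, $M_v$ is binomial. By \eqref{eq:vol} and $V(\mu)\le V(\lambda')$, its mean is at most $(1-c)Z$ for almost all $v$, and its mean is $O(Z)$ except with exponentially small probability. Since $Z$ is proportional to $\beta$, we get $\E[(M_v/Z)\,1(M_v>Z)]=o_*(1)$. So the resets cost $o_*(1)$ per unit volume.
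\end{itemize}
All three counts are sums of terms with polylog range of dependence. By Chebyshev's inequality they are within $o(L^d)$ of their means w.h.p.

By Proposition~\ref{prop:glue}, the items of sites in safe cells are good and have one type, so their excesses and margins add up. Let $\Omega$ be the torus, or the set $\{|x|_{\lambda'}\le(1-\eps)L\}$ in the case of a view. W.h.p.\ the output satisfies
\begin{equation}\label{eq:final}
\frac{\text{excess}}{\Leb(\Omega)}\ge\frac{\vartheta(\lambda)(\xi-\eta)}{V'}-o_*(1),\qquad
\frac{\text{margin}}{\Leb(\Omega)}\ge\frac{\vartheta(\lambda)\gamma}{2V'}-o_*(1).
\end{equation}
Whenever weak recovery is possible at $\lambda$, we may take $\xi=\gamma/2$. This proves (i) and the first claim of (iii).

Now let $\lambda_c<\lambda<\lambda'$. By Proposition~\ref{prop:shape}, \eqref{eq:vol} holds at both intensities. So we may take any positive $\xi<(\alpha_*(\lambda)-1/k)V(\lambda)$. The view at $\lambda'$ has $(1+o(1))(1-\eps)^{-d}\vartheta(\lambda')\Leb(\Omega)$ nodes. Letting $\eta,\eps\to0$ in \eqref{eq:final}, we obtain
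\[
\vartheta(\lambda')V(\lambda')\Big(\aeff(\lambda')-\frac1k\Big)\ \ge\ \vartheta(\lambda)V(\lambda)\Big(\alpha_*(\lambda)-\frac1k\Big)=:\Psi(\lambda).
\]
The left side is at most $\Psi(\lambda')$. So $\Psi$ is nondecreasing on $(\lambda_c,\infty)$ and has at most countably many jumps. At each continuity point $\lambda'$, letting $\lambda\uparrow\lambda'$ gives $\aeff(\lambda')=\alpha_*(\lambda')$. The same limit in \eqref{eq:final} on the torus gives the second claim of (iii). Below $\lambda_c$, both accuracies equal $1/k$.
\end{proof}

\subsection{The critical intensity is finite}

If $\Fin=\Fout$ almost everywhere, the graph is independent of the labels. This is the only obstruction to recovery at bounded degree.

\begin{theorem}\label{thm:finite}
Suppose that $\Fin\ne\Fout$ on a set of positive measure. Then $0<\lambda_c<\infty$. Moreover, for each $\eps>0$ and all large enough $\lambda$, an algorithm running in time $L^{d+o(1)}$ misclassifies w.h.p.\ at most a fraction $\eps$ of the nodes, both on the torus and on the view of an active node.
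\end{theorem}

\begin{proof}
There is no infinite component when $\lambda2^d<1$, so $\lambda_c>0$. For large $\lambda$ we build a scheme by counting common neighbours, a statistic already used in \cite{abs,galhotra}.

Let $\varphi_u(x,i)$ be the probability that $u$ is joined to a node with position $x$ and label $i$. We view it in $L^2(\R^d\times[k])$, with the uniform law on $[k]$. All the $\varphi_u$ have the same squared norm $A>0$. The number of common neighbours of $u$ and $v$ is Poisson with mean $\lambda\langle\varphi_u,\varphi_v\rangle$. For given labels, this inner product is a continuous and compactly supported function of $z=X_u-X_v$.

Suppose that it equals $A$ for two different labels. Then $\varphi_u=\varphi_v$, so $\Fin=\Fout(\cdot+z)$ and $\Fout=\Fin(\cdot+z)$ almost everywhere. Thus $\Fout$ has period $2z$. As it is nonzero with bounded support, $z=0$ and $\Fin=\Fout$, a contradiction. So there are $A'$ and $\delta>0$ such that the inner product is at most $A'-\delta$ for different labels, and at least $A'+\delta$ for equal labels with $\|z\|\le\delta$.

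Call two nodes \emph{twins} if they have more than $\lambda A'$ common neighbours. In any fixed bounded region, the following hold with probability tending to one as $\lambda\to\infty$, by Chernoff and union bounds:
\begin{itemize}
\item twins have equal labels, and nodes with equal labels within distance $\delta$ are twins;
\item every cube of a fixed small side contains all labels;
\item every node has a neighbour of each other label.
\end{itemize}
Nodes with equal labels at spatial distance at most $r$ are then joined by a chain of $O(1+r)$ twins. All nodes at spatial distance at most $r$ are within graph distance $C(1+r)$.

Take $\ell=1$, $r_*=3C$ and a large constant $R_0$. A centre computes the components of the twin graph on its ball of radius $R_0-1$, and restricts them to its ball of radius $r_*$. If it finds $k$ classes, its items are the $k!$ ways of naming them. Its list is empty otherwise, or if its view has more than $\lambda(4R_0)^d$ nodes.

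An item is good if it equals the true labelling up to a permutation, which is its type. Two items are linked if they agree on their common nodes and use all $k$ labels there. Then (S1) holds. A cell is dirty with probability at most $e^{-2^{-d}\beta}+o(1)$ as $\lambda\to\infty$. So for every $\beta$ and all large $\lambda$ we have a $\beta$-scheme, with constants that depend on neither.

Run Algorithm~\ref{alg:main}, and label each node by any chosen item that covers it. By Proposition~\ref{prop:glue}, errors occur only within $\kappa$ cells of an unsafe cell or, for a view, in an arbitrarily thin outer layer of the limit shape. The first kind concerns at most $Ce^{-c_0\beta/4}\lambda L^d$ nodes w.h.p. By Lemma~\ref{lem:shape}, the volume of the limit shape is bounded below independently of $\beta$ and $\lambda$. Taking $\beta$ large makes the error fraction at most $\eps$. A small error fraction implies a margin of order $L^d$, so $\lambda_c<\infty$.
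\end{proof}

\section{Conclusions and future research}\label{sec:concl}

In the finite-range SGBM with bounded degrees, communities can be recovered without any knowledge of the positions. Almost linear time suffices at every intensity above the threshold for clustering large balls, and it gives the optimal accuracy outside a countable set of intensities. This holds for any number of communities, in contrast with the conjectured behaviour of the sparse SBM.

The first open problem is the one in Remark~\ref{rem:scope}: show that recovery on the whole torus is impossible below $\lambda_c$. The second concerns $k\ge3$. Our proof needs a discrete type, so it does not cover estimators that beat random guessing but have no margin.

It would also be interesting to treat connectivity functions of unbounded range, such as the Waxman Block Model of \cite{abd}, and to decide whether observing the positions strictly lowers the threshold. Finally, a practical algorithm near $\lambda_c$ would need a quantitative version of Proposition~\ref{prop:stab}.

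\appendix
\section{Auxiliary results}

\subsection{Resampling a fraction of the nodes}

The next lemma is a weak form of reverse hypercontractivity \cite{borell,mos}. We include a proof because the edges carry their own randomness.

\begin{lemma}\label{lem:rev}
Let $\omega$ be $G_\mu$ restricted to a bounded region. Keep each node with probability $e^{-\tau}$, where $\tau>0$, and add fresh nodes to restore the intensity. Call the result $\omega''$. If the events $A$ and $B$ have probability at least $\eps$, then
\[
\pr(\omega\in A,\ \omega''\in B)\ge c(\eps,\tau)>0,
\]
where the constant does not depend on the region. Consequently, if $\pr(B)\ge\eps$, then $\pr(\omega''\in B\mid\omega)\ge c(\eps,\tau)$ with probability at least $1-\eps$.
\end{lemma}

\begin{proof}
Take $M$ independent slots. Each is occupied with probability $\mu\Leb(\text{region})/M$, and carries a position, a label and independent uniform variables $T_u(1),\dots,T_u(M)$. Decide the edge $uv$ using $T_u(v)+T_v(u)\bmod1$. Resample each slot at rate one. As $M\to\infty$, the graphs at times $0$ and $\tau$ converge jointly to $(\omega,\omega'')$ in total variation. So it suffices to treat this product space.

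Let $P_t$ be the resampling semigroup and $\mathcal D$ its Dirichlet form. Put $f_t=P_t1_B$, which is bounded away from zero for $t>0$, and $\Phi(t)=-\E\log f_t$. The inequality $(\log x-\log y)^2\le(x-y)^2/(xy)$ and the Efron--Stein inequality give
\[
\Phi'(t)=-\mathcal D(f_t,-1/f_t)\le-\mathcal D(\log f_t,\log f_t)\le-\Var(\log f_t).
\]
Since $f_t\ge\eps/2$ with probability at least $\eps/2$, the variance is at least $\frac\eps2\big(\Phi(t)-\log\frac2\eps\big)_+^2$. Integrating gives
\[
\Phi(\tau)\le\Phi_0:=\log\frac2\eps+\frac2{\eps\tau}.
\]
By Markov's inequality, $f_\tau\ge e^{-2\Phi_0/\eps}$ outside an event of probability $\eps/2$. Hence $\E[1_Af_\tau]\ge\frac\eps2e^{-2\Phi_0/\eps}$. For the last claim, take for $A$ the event that the conditional probability is less than $c(\eps,\tau)$.
\end{proof}

\subsection{Removing a few cells from a cube}

\begin{lemma}\label{lem:planes}
Let $Y$ be a cube of side $r$ in $\Z^d$, with $d\ge2$, and let $|\Delta|<r$. Let $Y_\Delta$ be the union of the sets $\{z\in Y:z_i=t\}$ that avoid $\Delta$. Then $|Y\setminus Y_\Delta|\le|\Delta|^d$, and any two points of $Y_\Delta$ are joined in $Y_\Delta$ by a path of length at most $3dr$.
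\end{lemma}

\begin{proof}
Each coordinate of a point outside $Y_\Delta$ equals the same coordinate of some point of $\Delta$. This gives the count. Hyperplanes of different directions intersect, and every direction has a hyperplane that avoids $\Delta$. So a path needs at most three hyperplanes.
\end{proof}

\subsection{The limit shape}

We use the following standard properties of dense percolation. They come from domination by a product measure \cite{lss}, from detours around closed clusters as in \cite{ap}, and from the density estimate of \cite{dp}.

\begin{fact}\label{fact:perc}
For $d\ge2$ and each $\kappa$ there are $p_*,c,C>0$ with the following property. Consider a stationary $2\kappa$-dependent site percolation on $\Z^d$ in which a point is closed with probability at most $p_*$. It has a unique infinite open cluster $\cK$, and the distance $d_\cK$ inside this cluster satisfies
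\[
\pr\big(z,z'\in\cK,\ d_\cK(z,z')>C\|z-z'\|+t\big)\le Ce^{-ct}.
\]
Moreover, $\cK$ fills at least three quarters of a given cube of side $r$, except with probability $Ce^{-cr}$.
\end{fact}

\begin{lemma}\label{lem:shape}
Suppose that cells of side $\ell$ are declared open by a translation-invariant rule, which depends on $G_\mu$ and on independent marks within $\kappa$ cells. Suppose that a cell is closed with probability at most $p_*$. Assume that the rule gives each open cell $z$ a nonempty set $B_z$ of nodes within $\kappa$ cells of $z$, and that every node of $B_z$ is within graph distance $D$ of $B_{z'}$ for each open neighbour $z'$. Then $G_\mu$ has a limit shape, and $\|x\|\le|x|_\mu\le C(d,\kappa)D\|x\|/\ell$.
\end{lemma}

\begin{proof}
We follow the regeneration argument of \cite{garet}. For $z\in\cK$, the nodes of $B_z$ are connected to arbitrarily distant nodes, so they are active. By uniqueness of the infinite component, $B_z$ has finite diameter in the graph. Call $z$ \emph{regular} if $z\in\cK$ and this diameter is at most $D'$. We choose $D'$ so that regular cells have positive probability. For regular cells $z,z'$, the largest graph distance $T(z,z')$ between a node of $B_z$ and a node of $B_{z'}$ satisfies the triangle inequality, and
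\begin{equation}\label{eq:lip}
T(z,z')\le D\,d_\cK(z,z')+D'.
\end{equation}

Fix $e\in\Z^d\setminus\{0\}$, condition on $0$ being regular, and let $0<n_1<n_2<\cdots$ be the integers for which $n_ie$ is regular. The model is mixing under translations, so the induced shift is ergodic. By Kac's formula, $\E n_1<\infty$. By Fact~\ref{fact:perc}, the supremum of $(d_\cK(0,ne)-(C\|e\|+1)n)_+$ over the $n\ge1$ with $ne\in\cK$ is integrable. Hence $T(0,n_1e)$ is integrable. By Kingman's subadditive ergodic theorem, $T(0,n_ie)/n_i$ converges almost surely to a constant, which we call $|\ell e|_\mu$.

Consider the largest graph distance from an active node of a given cell to the set $B_z$ of the next regular cell in direction $e$. It is almost surely finite, and its law does not depend on the cell. So the distances between active nodes in the cells $0$ and $ne$ are $n|\ell e|_\mu+o(n)$ in probability. In the same way, \eqref{eq:lip} and Fact~\ref{fact:perc} bound the distances between active nodes in any cells $z,z'$ by $CD\|z-z'\|$ plus a tight error.

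It follows that $|\cdot|_\mu$ is symmetric, homogeneous and subadditive. It extends to a norm with the stated bounds, and the convergence extends to all directions by rational approximation. Dominated convergence gives the statement for almost all pairs.
\end{proof}

\end{document}
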